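# Few Seeds Overcome Competition: Mitigating Filter Bubbles on Well-Connected Networks by Timed or Two-Sided Seeding

Claude

*Autonomous unpublished manuscript*

In the competitive diffusion model of Banerjee, Chen and Lakshmanan, a user who holds one viewpoint adopts and forwards a second only with probability $\kappa$. A counter-campaign can therefore block the item it is meant to complement. We ask when a few seeds can nevertheless expose a large population to opposing viewpoints.

Our main tool holds on every $n$-node network. If expected out-degrees are at most $d$ and the cascade is followed for $H$ steps, one can compute $k$ seeds such that a random user descends from the same seed as only $O((H+d)n/k)$ users in expectation. We draw two consequences, both independent of the strength of competition.

First, a host that may seed *every* viewpoint can expose nearly all users to any fixed number of viewpoints. This requires that few seeds can reach nearly everyone, that users have many expected incoming links, and that the network has no small echo chambers. On regular expanders with large constant degree and expected in-degree and a small second singular value, $O(f+\log n)$ seeds suffice against $f$ existing seeds.

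Second, consider a host that seeds *only the counter-campaign*, but watches the incumbent and chooses its launch time. On bounded-degree undirected expanders with arc probabilities bounded below, where the incumbent reaches a constant fraction of users within $H$ steps, $O(H^2+f)$ seeds achieve a constant fraction of the largest conceivable co-adoption. Within this same class, a launch simultaneous with the incumbent can be limited to $O(\log n)$ co-adoptions, whatever its budget.

**Key Words:** social networks, filter bubble, competitive diffusion, stable committees

## 1 INTRODUCTION

One way to weaken filter bubbles is to seed a social network so that many users meet both sides of an issue [5, 11, 17, 19]. The first algorithms for this task let every user forward everything she hears. Banerjee, Chen and Lakshmanan [4] objected that opposing viewpoints compete. In their RIC-FB model, a user adopts the first item she hears, and adopts the second with probability $\kappa$. She earns the host $\delta$ for one item and $\delta+\Delta$ for both. Their problem, FBRewMax, is to place seeds for item $b$ given those of item $a$.

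They show that the objective is neither monotone nor submodular. Their a priori guarantee has leading factor $\frac{\delta}{\delta+\kappa\Delta}(1-\frac1e-\epsilon)$, and it is attained by an algorithm that ignores co-adoption. It thus becomes empty when co-adoption is what the host mainly values. They also leave open how to treat more than two items and how to learn the model's parameters. Behind these questions lies a more basic one: *once viewpoints compete, can a small intervention still burst a bubble?*

Under strong competition, a user hears both sides only if her neighbors heard different sides first. A well-connected network and a balanced budget do not ensure this.

**Example 1.** Suppose a well-connected network contains a broadcaster. Everyone can reach her, and she can reach everyone, by routes much faster than all others. Scatter a thousand seeds and give half to each side. The cascade of one seed gets to the broadcaster first, and nearly the whole population descends from that seed. Each side expects half of the users, yet in a typical run almost all of them hear the same side first. □

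In general such bottlenecks are random and may appear at any depth. We show that one condition controls all of them. Call a seed set *stable* if no single extra seed would be first to reach many users. Small stable sets always exist, by a theorem of social choice. We prove, using a decision-tree inequality, that stability prevents any one seed from taking over the cascade.

Our contributions are as follows.

**(1)** On every network, a stable seed set breaks the cascade into small cells, and market shares are concentrated. The inequality is tight up to a constant (Theorem 1, § 4).

**(2)** For a host that may seed all $m$ viewpoints, we give an algorithm with a guarantee on every network, stated in terms of its reach, its echo chambers and its in-degrees (Theorem 2, § 5.2). On good spectral expanders the guarantee approaches the absolute maximum reward (Corollary 1). The algorithm needs no knowledge of the competition or reward parameters.

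**(3)** A host that seeds only $b$, at one adaptively chosen time, can hold $a$ to any prescribed share that $a$ could have reached. This holds on every large network, with a budget polynomial in the maximum degree, the horizon, the number of $a$-seeds and the inverse accuracy (Theorem 3, § 5.3). On bounded-degree expanders where $a$ spreads widely, it gives a constant-factor guarantee that does not depend on $\kappa,\delta,\Delta$ (Theorem 4).

**(4)** The two launch times considered in [4] can both fail on these networks. Also, the budget in (2) is optimal up to a logarithmic factor on networks made of many communities (§ 6).

We do not give a constant-factor approximation for FBRewMax as originally posed. Each result grants the host one further power, either the choice of launch time or the seeding of both sides. The diffusion model is unchanged. Related work is in § 2, the model in § 3, and open questions in § 7.

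## 2 BACKGROUND & RELATED WORK

**Influence maximization.** Under the independent cascade model, the spread of a seed set is submodular [14]. So is the spread of one item against a fixed rival, under pure competition [6] and in some partially competitive regimes [9, 16]. These results concern expected shares. Example 1 shows that co-exposure also depends on their fluctuations.

**Filter bubbles.** Algorithms for balancing or diversifying exposure [5, 11, 17, 19] assume that items do not block one another. Several of them let the host seed every campaign, as we do in § 5.2. The closest work is [4]. To our knowledge, its two instance-dependent bounds are the only published guarantees for mitigation in its model.

**Competing cascades.** Shares and coexistence have been analyzed on random regular graphs [3], configuration models [1, 12] and block models [20, 21]. Antunović et al. [3] allow a head start and also compute the size of the boundary between territories. Tracing each user to a seed regardless of its item is a standard device [6, 21]. These analyses of territories rely on a random graph model. Our network and incumbent are arbitrary.

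**Tools.** Stable sets are the approximately stable committees of Cheng et al. [10] and Jiang, Munagala and Wang [13], also called undominated sets [8]. Lemma 5 is their construction, written out to make its running time explicit. Theorem 1 uses the two-function inequality of O'Donnell, Saks, Schramm and Servedio [18], whose short proof we include. Bounding total influence by the length of a geodesic is standard in first-passage percolation [15]. The short-path argument in Theorem 4 is in the spirit of [2]. Our new observation is that committee stability is exactly a bound on the query probabilities of a reverse search, which is what the inequality of [18] requires.

## 3 THE RIC-FB MODEL WITH SEVERAL VIEWPOINTS

### 3.1 The model

The network is a directed graph $G=(V,E,p)$ with $n\ge2$ nodes, and $p_{uv}=0$ for non-arcs. Let $d=\max\{1,\max_u\sum_v p_{uv}\}$, and let $D\ge1$ bound the out-degrees. There are $m\ge2$ items.

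**Propagation.** A seed hears its item when it is launched. Each arc $(u,v)$ is tested once, when $u$ first adopts something, and is *live* with probability $p_{uv}$, independently of other arcs. A live arc carries every item that its tail adopts, with a delay of one step.

**Competition.** A user always adopts the first item she hears, which we call her *first item*. If several in-neighbors reach her at once, she takes the first item of the earliest of them in a uniformly random order. She adopts the $j$-th distinct item she hears, for $j\ge2$, according to an independent coin $\xi_j$ of mean $\kappa_j$.

**Reward.** A user with $j$ items earns $r(j)$, where $r$ is nondecreasing and $r(0)=0$. The net reward $\rho$ is the expected total. The model of [4] is the case $m=2$, $\kappa_2=\kappa$, $r(1)=\delta$, $r(2)=\delta+\Delta$.

### 3.2 The objective

A set $F$ of $f$ existing seeds is launched at time 0. A *two-sided host* adds seeds for any items at time 0. A *timed follower* faces $m=2$ items, with $F$ carrying $a$. It observes who adopts $a$ at each step, and launches all of its $b$-seeds at a single time of its choice.

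A user *witnesses* an item if it is her first item or the first item of a live in-neighbor. She is *mixed* if she witnesses all $m$ items. Let $\Phi$ be the number of mixed users, and put $\bar r=\mathbb E\,r(1+\xi_2+\dots+\xi_m)$. Let $A_t$ be the set of nodes within $t$ live arcs of $F$.

**Lemma 1.** *For either kind of host, $\bar r\,\mathbb E\Phi\le\rho\le\bar r n$. For a follower, the expected number of co-adopters lies between $\kappa\,\mathbb E\Phi$ and $\kappa\,\mathbb E|A_\infty|$. Both upper bounds hold for any budget, even if users forward the items they reject.*

**Proof.** First items do not depend on the coins, so neither does being mixed. A mixed user hears every item and adopts $1+\sum_j\xi_j$ of them, and no user adopts more. A co-adopter must lie in $A_\infty$, and her own coin must succeed. □

### 3.3 Design choices

We prove lower bounds on $\Phi$. By Lemma 1, a bound $\mathbb E\Phi\ge cn$ is a $c$-approximation for all competition and reward parameters at once. It even holds against the competition-free "tattler" optimum of [4]. Moreover, $\Phi$ is unchanged under any other rule for adopting later items, including user-dependent rules and total refusal.

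### 3.4 Possible worlds

A world is $\omega=(\omega_z)_{z\in V}$, where $\omega_z$ lists the live arcs into $z$ and $z$'s order on its in-neighbors. These coordinates are independent. Write $\mathrm{dist}$ for distance along live arcs.

Suppose a set $S$ is launched at time 0. Order the live paths from $S$ to $y$ by length. Break ties lexicographically, reading backward from $y$ and using each node's order. The first path is the *lineage* of $y$. Her first item travels along it.

Fix a horizon $H$, and let $B_H(S)=\{y:\mathrm{dist}(S,y)\le H\}$. The *cell* $C_s$ consists of the nodes of $B_H(S)$ whose lineage starts at $s$. The cells partition $B_H(S)$ and do not depend on which items the seeds carry.

## 4 PROPERTIES OF STABLE SEED SETS

Fix node weights $\nu\ge0$. Say that $z$ *captures* $y$ from $S$ if $\mathrm{dist}(z,y)\le H$ and $\mathrm{dist}(z,y)<\mathrm{dist}(S,y)$. The set $S$ is *$\theta$-stable* if
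$$\sum_y\nu(y)\Pr[z\text{ captures }y\text{ from }S]\le\theta\qquad\text{for every }z\in V.$$
Every superset of a $\theta$-stable set is $\theta$-stable.

**Lemma 2.** *If $S$ is $\theta$-stable, then $\mathbb E\,\nu(C_s)\le\nu(s)+d\theta$ for every $s\in S$.*

**Proof.** Let $y\in C_s\setminus\{s\}$, and let $z\notin S$ be the second node of its lineage. Then $(s,z)$ is live and $z$ captures $y$. The capture event does not depend on the arcs into $z$. Indeed, shortest paths from $z$ do not use them, and any path from $S$ to $y$ through $z$ is longer than $\mathrm{dist}(z,y)$. Hence $\mathbb E\,\nu(C_s)\le\nu(s)+\sum_z p_{sz}\theta$. □

A small mean leaves open that one random cell is huge in every run. The next theorem rules this out.

**Theorem 1.** *Let $S$ be $\theta$-stable, and put $\sigma=\mathbb E\,\nu(B_H(S))$. Partition $S$ into groups, and let $Y_I$ be the total weight of the cells of group $I$. Then*
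$$\sum_I\operatorname{Var}Y_I\le2H\theta\sigma .$$
*In particular,*
$$\mathbb E\sum_{s\in S}\nu(C_s)^2\le\big(\max_u\nu(u)+(d+2H)\theta\big)\,\sigma .$$

**Proof.** Let $g_x(\omega)$ be the group whose cells contain $x$, or $\bot$ if $x\notin B_H(S)$. For an independent world $\omega'$, put
$$c(x,y)=\Pr[g_x(\omega)=g_y(\omega)\ne\bot]-\Pr[g_x(\omega')=g_y(\omega)\ne\bot].$$
Then $\sum_I\operatorname{Var}Y_I=\sum_{x,y}\nu(x)\nu(y)\,c(x,y)$.

*Influences.* Let $\mathrm{Inf}_z(x)$ be the probability that resampling $\omega_z$ changes $g_x$. Say that $x$ *uses* $z$ if $x\in B_H(S)$ and $z$ is a non-seed node of its lineage.

Suppose $x$ uses $z$ neither before nor after the resampling. If $x$ has a lineage of length at most $H$ in one world, that path is also live in the other, with the same ranks. So each of the two lineages is no later than the other, and they coincide. Therefore $\mathrm{Inf}_z(x)\le2\Pr[x\text{ uses }z]$, and
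$$\sum_z\mathrm{Inf}_z(x)\le2H\Pr[x\in B_H(S)].\tag{1}$$

*Queries.* Compute $g_y$ by a reverse breadth-first search. For $j=0,\dots,H-1$, consider the nodes at distance $j$ to $y$. Stop if one of them is a seed, and otherwise query $\omega_z$ for each of them. The answers determine whether $y\in B_H(S)$ and, if so, its lineage.

Let $q_z(y)$ be the probability that $z$ is queried. Every queried node captures $y$, so stability gives
$$\sum_y\nu(y)\,q_z(y)\le\theta\qquad\text{for every }z.\tag{2}$$

*The hybrid argument of [18].* Let $z_1,\dots,z_J$ be the nodes queried on $\omega$. Let $\omega^{(j)}$ be $\omega$ with coordinates $z_1,\dots,z_j$ taken from $\omega'$. Given all the answers, $\omega^{(J)}$ has the original product law, so it is independent of $g_y(\omega)$. Hence
$$c(x,y)\le\Pr[g_x(\omega)\ne g_x(\omega^{(J)})]\le\sum_{j\ge1}\Pr\big[j\le J,\ g_x(\omega^{(j-1)})\ne g_x(\omega^{(j)})\big].$$
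The first $j-1$ answers determine whether $j\le J$, and they determine $z_j$. Given these answers, $\omega^{(j-1)}$ has the product law, and $\omega^{(j)}$ resamples its coordinate $z_j$. Thus $c(x,y)\le\sum_z q_z(y)\,\mathrm{Inf}_z(x)$.

Sum over $y$ using (2), and then over $z$ and $x$ using (1). This proves the first claim. For the second, take singleton groups. Lemma 2 gives $\sum_s(\mathbb E\,\nu(C_s))^2\le(\max_u\nu(u)+d\theta)\sigma$. □

Both $H$ and $d$ are needed. Take unit weights, and seed the root of a binary out-tree of depth $H$ with $p=\frac12$. Then $\theta=H$, $\sigma=H+1$, and the cell size has variance $\frac12\sum_{j\le H}j^2=\Theta(H\theta\sigma)$. If instead we seed the center of an out-star with $d$ leaves and $p=1$, then $\theta=1$ and the cell has size $d+1$.

**From neighbors to exposure.** Define
$$w_v=\max\Big\{1,\sum_up_{uv}\Big\},\qquad P_v(X)=\frac1{w_v}\sum_{u\in X}p_{uv}.$$
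Thus $P_v(X)$ is the share of $v$'s feed that comes from $X$. Call a random set $X$ of reached nodes *predictable* if the membership of each node is decided before its out-arcs are tested. An example is the set of users with a given first item, under either kind of host. Say that $X$ *misses* $v$ if no live arc goes from $X$ to $v$.

**Lemma 3.** *If $X$ is predictable, then $\mathbb E\big[P_v(X)\,\mathbf 1(X\text{ misses }v)\big]\le1/w_v$.*

**Proof.** List the arcs from $X$ to $v$ in the order tested, up to and including the first live one. Each is live with conditional probability $p_{uv}$. So the expected sum of their probabilities equals the expected number of live listed arcs, which is at most 1. If $X$ misses $v$, that sum is $w_vP_v(X)$. □

Call $G$ a *$\gamma$-expander* if the following hold:

- All in-degrees and out-degrees equal $D$.
- All arcs have the same probability $p$, and $w=pD\ge1$.
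- $\gamma=\lambda^2+1/w$, where $\lambda$ is the second singular value of the normalized adjacency matrix.

**Lemma 4.** *In a $\gamma$-expander, let $X$ be predictable and $\beta>0$. The expected number of nodes missed by $X$, counted on the event $|X|\ge\beta n$, is at most $4\gamma n/\beta$.*

**Proof.** Put $x=|X|/n\ge\beta$. Since $\sum_v(P_v(X)-x)^2\le\lambda^2xn$, at most $4\lambda^2n/\beta$ nodes have $P_v(X)<x/2$. By Lemma 3, the expected number of missed nodes with $P_v(X)\ge\beta/2$ is at most $2n/(\beta w)$. □

## 5 ALGORITHMS

### 5.1 Computing a stable set

**Lemma 5** (after [10, 13]). *Let $\nu(V)\le n$, $k\ge4$ and $\zeta\in(0,1)$. In time polynomial in $n$, $k$ and $\log(1/\zeta)$, one can find a set of at most $k$ nodes that is $350n/k$-stable with probability at least $1-\zeta$.*

**Proof.** Sample $N$ independent *voters*. Each consists of a world and a node $y$ drawn in proportion to $\nu$. A voter's cost for $S$ is $\min\{\mathrm{dist}(S,y),H+1\}$. So $z$ captures her from $S$ exactly when $\{z\}$ costs her less than $S$.

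We will find a set from which no node captures more than $175N/k$ voters. This suffices. There are at most $(n+1)^{k+1}$ pairs $(S,z)$, so Chernoff's bound with $N=O(k^2\log n+k\log(1/\zeta))$ gives the claim.

*Serving half of the voters.* Take a set $U$ of voters and an integer $j\ge1$. Give each node mass 1, and run $K=\lceil j\ln n\rceil$ rounds. In round $t$, let $\pi$ be the normalized mass.

Among $j+1$ independent draws from $\pi$, the last is strictly cheapest for a given voter with probability at most $1/(j+1)$. The method of conditional expectations therefore finds a set $S_t$ of at most $j$ nodes with $\sum_z\pi(z)\ell_t(z)\le1/j$. Here $\ell_t(z)$ is the fraction of $U$ that $z$ captures from $S_t$. Multiply the mass of each $z$ by $1+\ell_t(z)$.

The final total mass is at most $ne^{K/j}\le e^{2K/j}$. Since $1+\ell\ge2^\ell$ on $[0,1]$, every $z$ satisfies $\sum_t\ell_t(z)\le3K/j$.

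Call a voter *content* with $S_t$ if at least $K/2$ of the $K$ sets cost her at least as much as $S_t$. Each voter is content with at least half of the sets, so some $S_t$ has at least $|U|/2$ content voters. If $z$ captures a content voter from $S_t$, it captures her in at least $K/2$ rounds. Hence $z$ captures at most $6|U|/j$ content voters from $S_t$.

*Iterating.* Put $j=\lfloor k/4\rfloor\ge k/7$. For $i=0,\dots,\lceil\log_2j\rceil-1$, apply the step above to the remaining voters with size $\lceil(2/3)^ij\rceil$, and remove the content voters. The union of the chosen sets has at most $3j+\lceil\log_2j\rceil\le k$ nodes. At most $N/j$ voters remain. Any node therefore captures at most $(6N/j)\sum_i(3/4)^i+N/j\le25N/j$ voters from the union. □

### 5.2 StableSeed: seeding every side

In this subsection $\nu(u)=\sum_vP_v(\{u\})$ is the *audience* of $u$. Note that $\nu(u)\le d$ and $\nu(V)\le n$.

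> **Algorithm 1: StableSeed**$(G,H,k,m,\epsilon)$
> 1. Compute $S$ by Lemma 5, with weights $(\nu+1)/2$ and $\zeta=\epsilon/2$.
> 2. Give each node of $S$ an independent, uniformly random item.

We measure the network in two ways. Its *insularity* at scale $M$ is
$$\eta(M)=\max_{\mathcal X}\frac1n\sum_v\sum_{X\in\mathcal X}P_v(X)^2,$$
where $\mathcal X$ ranges over families of disjoint sets of audience at most $M$. This is the largest chance that two random posts in a random user's feed come from the same small group.

The *dismantling number* [7] $\mathrm{dis}_M(W)$ is the least number of nodes whose deletion from the live graph on $W$ leaves no weak component with more than $M$ nodes.

Let $\bar w$ be the harmonic mean of the $w_v$.

**Theorem 2.** *There is an absolute constant $C$ for which the following holds on every network. Let the $f$ existing seeds carry any items. Let $S^\circ$ be any set of $k_0$ nodes, and write $\mathbb E\,\nu(B_H(S^\circ))=\alpha n$. Suppose $0<M\le n$, $0<\epsilon<1$ and*
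$$\frac C\epsilon\Big(m^2(H+d)\frac nM+k_0+df\Big)\le k\le n .$$
*Then StableSeed runs in polynomial time and satisfies:*

*(a) $\displaystyle\mathbb E\Phi\ge\Big(\alpha^2-(m-1)^2\eta(M)-\frac{2m^2}{\bar w}-\epsilon\Big)n$.*

*(b) If $m=2$, then $\mathbb E\Phi\ge\frac12\,\mathbb E\,\mathrm{dis}_M(B_H(S^\circ))-\epsilon n$.*

Part (a) approaches $n$ on networks with wide reach, large in-weights and no small echo chambers. Part (b) needs no large in-weights. It gives linear co-exposure whenever the live graph is hard to dismantle.

**Proof.** Put $\theta=700n/k\ge1$. Except with probability $\epsilon/2$, which costs at most $\epsilon n/2$, the set $S$ is $\theta$-stable both for $\nu$ and for unit weights. Assume this.

Form the cells of $S\cup F$, and *retain* those of $S\setminus F$. Given the world, the retained cells have independent uniform first items. Two estimates hold for either choice of weights.

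- The part of $B_H(S^\circ)$ outside the retained cells has expected weight at most $(k_0+2df)\theta$. Each of its nodes is captured by a member of $S^\circ$ or lies in a cell of $F$, and Lemma 2 bounds the latter.
- The cells of weight above $M$ have expected total weight at most $2(H+d)\theta n/M$, by Theorem 1.

For large $C$, the first quantity is at most $\epsilon n/8$ and the second is at most $\epsilon n/(4m^2)$.

(a) Fix $v$. Let $X_i$ be the union of the retained cells with item $i$, and define
$$x_i=P_v(X_i),\qquad R=\sum_ix_i\le1,\qquad Q=\sum_{\text{retained }s}P_v(C_s)^2 .$$
Let $Z$ be the sum of $x_i$ over the items that $v$ does not witness. Lemma 3 gives $\mathbb EZ\le m/w_v$.

By Cauchy–Schwarz over the witnessed items, $\sum_ix_i^2\ge(R-Z)^2/m$ always, and $\sum_ix_i^2\ge(R-Z)^2/(m-1)$ if $v$ is not mixed. Consequently
$$\mathbf 1(v\text{ mixed})\ge m(R-Z)^2-m(m-1)\sum_ix_i^2 .$$
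Averaging over the items gives $\mathbb E[\sum_ix_i^2\mid\omega]=R^2/m+(m-1)Q/m$. Using $(R-Z)^2\ge R^2-2Z$, we obtain
$$\Pr[v\text{ mixed}]\ge\mathbb ER^2-(m-1)^2\,\mathbb EQ-2m^2/w_v .$$

Now average over $v$. The mean of $R$ is the audience of the retained cells divided by $n$, so its expectation is at least $\alpha-\epsilon/8$. By Jensen's inequality, the mean of $\mathbb ER^2$ is at least $\alpha^2-\epsilon/4$.

Cells of audience at most $M$ contribute at most $\eta(M)$ to the mean of $Q$. A larger cell contributes at most $\frac1n\sum_vP_v(C_s)=\nu(C_s)/n$. So the mean of $\mathbb EQ$ is at most $\eta(M)+\epsilon/(4m^2)$. This proves (a).

(b) Call a node of a retained cell a *border node* if it has a live in-neighbor in another retained cell. Delete from $B_H(S^\circ)$ the border nodes, the nodes outside retained cells, and the nodes of cells larger than $M$. No remaining live arc joins two cells, so every remaining component has at most $M$ nodes.

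The expected number of border nodes is therefore at least $\mathbb E\,\mathrm{dis}_M(B_H(S^\circ))-\epsilon n/2$. Given the world, each is mixed with probability at least $\frac12$. □

**Networks with communities.** Suppose the matrix $P=(P_v(\{u\}))$ is doubly stochastic and has at most $q$ singular values above $\lambda$. Let $\Pi$ project onto the corresponding right singular vectors. The unit vectors $\mathbf 1_X/\sqrt{|X|}$ of a disjoint family are orthonormal, so
$$n\,\eta(M)\le\max_{\mathcal X}\sum_{X\in\mathcal X}\big(\lambda^2|X|+\|\Pi\mathbf 1_X\|^2\big)\le\lambda^2n+qM.\tag{3}$$
Thus $q$ large communities multiply the first term of the budget by $q$, however weakly they are linked.

**Corollary 1.** *On a $\gamma$-expander, take $H=\lceil\log_2n\rceil+1$. With a budget $k=O\big(m^2(w+\log n)/\gamma^2+wf/\gamma\big)$, assumed to be at most $n$, StableSeed achieves $\mathbb E\Phi\ge(1-O(m^2\gamma))n$. It is thus a $(1-O(m^2\gamma))$-approximation for all competition and reward parameters.*

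**Proof.** We may assume $\gamma\le1/32$. Take $\epsilon=\gamma$ and $M=\gamma n$, so that $\eta(M)\le2\gamma$ by (3). It remains to show $\alpha\ge1-O(\gamma)$ for a set $S^\circ$ of $\lceil\ln(1/\gamma)\rceil$ nodes.

Let $Y$ be the set of newly reached nodes at some step, with $|Y|\le n/32$. Each $v$ independently receives a live arc from $Y$ with probability at least $x_v/(1+x_v)$, where $x_v=wP_v(Y)$. By Cauchy–Schwarz, these probabilities sum to at least
$$\frac{(\sum_vx_v)^2}{\sum_v(x_v+x_v^2)}\ge\frac{|Y|}{\gamma+|Y|/n}\ge16|Y|.$$
So at least $8|Y|$ nodes receive one, except with probability $e^{-2|Y|}$. If at most $2|Y|$ nodes have been reached so far, the next front has at least $6|Y|$ nodes and again makes up half of the reached set.

The failure probabilities sum to at most $\gamma$. Otherwise $|B_{H-1}(S^\circ)|\ge n/32$. Lemma 4 now gives $\alpha\ge1-129\gamma$. □

### 5.3 TimedLaunch: seeding only the counter-campaign

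We return to the follower of [4], with $m=2$ and unit weights. The follower keeps a stable set in reserve, and launches when the incumbent has just become strong enough to win its target share against that set.

At time $t$, let $G_t$ be $G$ with $A_{t-1}$ deleted, where $A_{-1}=\emptyset$. Given the history, first adoptions evolve as a fresh cascade in $G_t$, with the front $A_t\setminus A_{t-1}$ acting as $a$-seeds. In $G_t$ we use the horizon $H-t$.

Let $Y_t(U)$ be the number of users who adopt $a$ first, by step $H$, if $b$ is launched at time $t$ from $U\setminus A_t$. Let $y_t(U)$ be its expectation given the history. Put $g=\epsilon n/10$, and let $\hat y_t(U)$ be a simulation estimate of $y_t(U)$ with error at most $g$. Write $S^+$ for the set of ends of two-arc paths of $G$ that start in $S$, and put $S_{-1}=\emptyset$.

> **Algorithm 2: TimedLaunch**$(G,H,k,\beta,\epsilon)$
> For $t=0,\dots,H$:
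> 1. Compute a stable set $S_t$ of at most $k$ nodes in $G_t$, by Lemma 5.
> 2. If $\hat y_t(S_t)<\beta n-g$, wait for the next step.
> 3. Otherwise set $U=S_t$. While $\hat y_t(U)>\beta n+5g$ and $S_{t-1}^+\not\subseteq U$, add one more node of $S_{t-1}^+$ to $U$.
> 4. Launch $b$ from $U\setminus A_t$ and stop.

**Theorem 3.** *There is an absolute constant $C$ for which the following holds on every network. Let $H,f\ge1$ and $\beta,\epsilon\in(0,1)$. Put $k=\lceil C(H^2/\epsilon^3+Df/\epsilon)\rceil$, and suppose $n\ge10(D+1)k/\epsilon$. TimedLaunch runs in polynomial time and uses at most $(D^2+1)k$ seeds. With probability at least $1-\epsilon$, if $|A_H|\ge\beta n$, then the number of users who adopt $a$ first by step $H$ is within $\epsilon n$ of $\beta n$.*

Every other user of $A_H$ then adopts $b$ first, since launching $b$ delays nobody's first adoption.

**Proof.** Put $\theta=350n/k\ge1$. With polynomially many samples, all sets $S_t$ are $\theta$-stable and all estimates are accurate, except with probability $\epsilon/2$. For large $C$ we have $2Df\theta\le g$. We establish four facts.

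*(i) If $U\supseteq S_t$, then $Y_t(U)$ has conditional variance at most $2H\theta n$.* Apply Theorem 1 in $G_t$, with the front as one group.

*(ii) If $U\supseteq S_t$, adding a node $z$ to $U$ changes $y_t(U)$ by at most $g$.* Only the nodes in the new cell of $z$ change lineage. By Lemma 2, their expected number is at most $1+D\theta\le g$.

*(iii) $y_0(S_0)\le f(1+D\theta)\le g$.* This is again Lemma 2.

*(iv) For $t\ge1$ and in every world, $Y_t(S_t\cup S_{t-1}^+)\le Y_{t-1}(S_{t-1})+g$.*

To see (iv), let $y$ be counted on the left. She is reached at time $\mathrm{dist}(F,y)\le H$. Suppose she is not counted in $Y_{t-1}(S_{t-1})$. Under that earlier launch she adopts $b$ first, along a live path $x_0,\dots,x_j=y$ with $x_0\in S_{t-1}$, where $x_i$ is first reached at time $t-1+i$. In particular, $t-1+i\le\mathrm{dist}(F,x_i)$ for every $i$.

If $j\ge2$, then $x_2\in S_{t-1}^+\setminus A_t$, so $x_2$ is a seed of the later launch. That launch then reaches $y$ by time $t+j-2<\mathrm{dist}(F,y)$, a contradiction. So $j\le1$, and there are at most $(D+1)k\le g$ such nodes $y$.

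Now consider the sets $S_t$ that the algorithm examines and the set $U$ that it launches. There are at most $H+2$ of them. By (i) and Chebyshev's inequality, each has $|Y_t-y_t|\le g$, except with total probability $(H+2)\cdot2H\theta n/g^2\le\epsilon/2$. Assume this as well.

Suppose $|A_H|\ge\beta n$. Since $y_H(\cdot)=|A_H|$, the algorithm launches at some time $\tau\le H$.

*Lower bound.* If no node was added in Step 3, then $y_\tau(U)\ge\beta n-2g$. Otherwise the previous set had $y_\tau>\beta n+4g$, and (ii) gives $y_\tau(U)>\beta n+3g$. In both cases $Y_\tau(U)\ge\beta n-3g$.

*Upper bound.* If the loop ended with $\hat y_\tau(U)\le\beta n+5g$, then $Y_\tau(U)\le\beta n+7g$. By (iii), this covers $\tau=0$. Otherwise $\tau\ge1$ and $U=S_\tau\cup S_{\tau-1}^+$. The algorithm waited at time $\tau-1$, so $y_{\tau-1}(S_{\tau-1})<\beta n$. Then (iv) gives $Y_\tau(U)\le\beta n+2g$. □

On an expander, two large territories must have a large common boundary.

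**Theorem 4.** *Assume $n$ is large enough for Theorem 3 to apply with the parameters chosen below.*

*(a) Let $G$ be undirected with maximum degree $D$, each edge being two arcs of probability at least $p_0>0$. Suppose $\mathbb E|A_H|\ge\alpha n$, and that every set $X$ with $\alpha n/16\le|X|\le n/2$ has at least $h|X|$ outside neighbors, where $\alpha,h>0$. With $\beta=\alpha/4$ and $\epsilon=\alpha/8$, TimedLaunch uses $O(H^2+f)$ seeds and achieves $\mathbb E\Phi\ge cn$. The constant $c>0$ and the implied constant depend only on $D,p_0,\alpha,h$.*

*(b) On a $\gamma$-expander with $13\sqrt\gamma<1$, TimedLaunch with $\epsilon=\sqrt\gamma$ and $\beta=2\epsilon$ achieves $\mathbb E\Phi\ge\mathbb E|A_H|-13\sqrt\gamma\,n$.*

By Lemma 1, part (a) is a constant-factor approximation of both net reward and co-adoption, uniformly in $\kappa,\delta,\Delta$. In part (b), co-adoption is optimal up to $13\kappa\sqrt\gamma\,n$ and the users that $a$ would reach only after step $H$.

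**Proof.** (a) We have $\Pr[|A_H|\ge\alpha n/2]\ge\alpha/2$. By Theorem 3, with probability at least $3\alpha/8$, each item is the first item of at least $\alpha n/8$ users. Call this event $\mathcal E$.

Put $\ell=2\lceil\log_{1+h}(16/\alpha)\rceil$. By expansion, any two sets of at least $\alpha n/16$ nodes are within distance $\ell$ in $G$.

A *link* is a path $x_0,\dots,x_j$ of $G$, with $1\le j\le\ell$, that has three properties:

- Its ends are reached and have different first items.
- Its interior nodes are never reached.
- $x_0$ is reached no earlier than $x_j$.

Let $W$ be the set of last nodes of links. We claim that on $\mathcal E$,
$$|W|\ge\frac{\alpha n}{16(D+1)^{\ell}} .$$
Otherwise at least $\alpha n/16$ users with first item $a$ are at distance more than $\ell$ from $W$. One of them is within distance $\ell$ of a user with first item $b$. Along the connecting path, two consecutive reached nodes have different first items. The subpath between them, suitably oriented, is a link. So $W$ meets the path, a contradiction.

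Next, fix the host's random choices, take a world in which $x_0,\dots,x_j$ is a link, and make its arcs live. Nothing changes up to and including the step at which $x_0$ is reached. One end of the link has first item $b$, so the launch has occurred by that step. Hence the launch and the first items of $x_0$ and $x_j$ are unchanged.

In the new world, $x_{j-1}$ has the same first item as $x_0$. This is clear if $j=1$. If $j\ge2$, consider the last node on the new lineage of $x_{j-1}$ that was reached in the old world. The next arc of the lineage must have been dead in the old world, so it is $(x_0,x_1)$. In either case $x_j$ is now mixed.

It follows that for each fixed path ending at $v$,
$$\Pr[v\text{ mixed}]\ge p_0^{\ell}\,\Pr[\text{the path is a link}].$$
At most $(D+1)^\ell$ paths of length at most $\ell$ end at $v$. Therefore
$$\mathbb E\Phi\ge\frac{p_0^\ell}{(D+1)^\ell}\,\mathbb E|W|\ge\frac{3\alpha^2p_0^\ell}{128(D+1)^{2\ell}}\,n .$$

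(b) If $|A_H|\ge4\epsilon n$ and the conclusion of Theorem 3 holds, each item is the first item of at least $\epsilon n$ users. Apply Lemma 4 to each of these two sets. On this event, the expected number of users who are not mixed is at most $8\gamma n/\epsilon=8\epsilon n$. Thus
$$\mathbb E\Phi\ge n\Pr[|A_H|\ge4\epsilon n]-9\epsilon n\ge\mathbb E|A_H|-13\epsilon n .\qquad\square$$

## 6 LIMITS

In place of experiments, we examine whether the host's extra power and its budget are needed. The two schedules in [4] launch $b$ together with $a$ (RIC-FB) or after $a$ has finished (RIC-FB-seq). Both can fail where TimedLaunch succeeds.

**Proposition 1.** *For every fixed $\kappa\in(0,1)$, there are networks satisfying Theorem 4(a) with $D=4$, $p_0=\alpha=f=1$ and $H=O(\log n)$, on which any set of $b$-seeds launched at time 0 yields $O(\log n)$ expected co-adopters. If $\kappa<1/4$, then $k$ seeds launched after $a$ has finished yield $O(k)$.*

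On these networks, TimedLaunch yields $\Omega(\kappa n)$ co-adopters with $O(\log^2n)$ seeds.

**Proof.** Take a 3-regular expander. Choose $\ell=\Theta(\log n)$ to be at least its diameter, and large enough that $\kappa^\ell\le1/n$. Attach a path $x_0,\dots,x_{3\ell}$, with $x_{3\ell}$ in the expander. Let $F=\{x_0\}$, $p=1$ and $H=4\ell$. The path is too short to affect the expansion of large sets by more than a constant.

Every node other than $x_0$ is closer to $x_{2\ell+1}$ than $x_0$ is. So if $b$ has any seed other than $x_0$, then $x_{2\ell+1},\dots,x_{3\ell}$ and the whole expander adopt $b$ first. If $x_0$ is its only seed, all nodes have the same first item. In both cases, the other item enters the expander only if $\ell$ specified coins succeed. The expected number of co-adopters is at most $3\ell+n\kappa^\ell$.

After $a$ has finished, $b$ moves only through users whose coins succeed. Each seed then yields at most $\sum_{j\ge0}4^j\kappa^{j+1}=O(1)$ expected co-adopters. □

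**Proposition 2.** *Fix $\kappa<1$, and let $M$ divide $n$, with $M/\log n\to\infty$. There are bounded-degree networks on $(1+o(1))n$ nodes in which one node reaches all others within $O(\log n)$ steps, yet any $k$ seeds for two items yield at most $kM+o(n)$ expected co-adopters.*

**Proof.** Take $n/M$ disjoint bounded-degree expanders of size $M$, with $p=1$. Feed each through its own directed path of $\lceil\log n\rceil$ nodes, starting from a leaf of a binary out-tree. The tree and the paths have $o(n)$ nodes in total.

If neither an expander nor its path holds a seed, the nodes of that path share their first item. The second item then enters the expander with probability at most $\kappa^{\lceil\log n\rceil}=o(1)$. □

Without competition, seeding both items at the root would expose everyone to both. With competition, linear co-adoption needs $\Omega(n/M)$ seeds. If the pieces are $\gamma$-expanders, then (3), applied piece by piece, gives $\eta(\gamma M)=O(\gamma)+o(1)$. For fixed $\gamma$ and degree, Theorem 2 then mixes all but an $O(\gamma)$ fraction of users with $O((n/M)\log n)$ seeds. Its budget is thus optimal here up to the logarithm.

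## 7 SUMMARY AND FUTURE WORK

Competition lets a single seed's descendants take over a cascade, and stable seed sets prevent this on every network. On well-connected networks where the topic spreads widely, a host can therefore burst a bubble with few seeds, provided it may seed every side or time its launch. Neither algorithm needs to know how reluctant users are to change their minds.

Several questions remain. Theorem 4 treats a single well-connected community, and we do not know what a timed follower can achieve across many. The $H^2$ in Theorem 3 may not be necessary. Our algorithms assume known arc probabilities, and they run in polynomial rather than near-linear time. Finally, the guarantees are informative only when the cascade can reach a constant fraction of the network. A comparable theory for small cascades is open.

## REFERENCES

[1] D. Ahlberg, M. Deijfen, and S. Janson. Competing first passage percolation on random graphs with finite variance degrees. *Random Structures & Algorithms*, 2019.

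[2] N. Alon, I. Benjamini, and A. Stacey. Percolation on finite graphs and isoperimetric inequalities. *Annals of Probability*, 2004.

[3] T. Antunović, Y. Dekel, E. Mossel, and Y. Peres. Competing first passage percolation on random regular graphs. *Random Structures & Algorithms*, 2017.

[4] P. Banerjee, W. Chen, and L. V. S. Lakshmanan. Mitigating filter bubbles under a competitive diffusion model. *Proc. ACM Manag. Data*, 1(2), Article 175, 2023.

[5] R. Becker, F. Corò, G. D'Angelo, and H. Gilbert. Balancing spreads of influence in a social network. In *AAAI*, 2020.

[6] S. Bharathi, D. Kempe, and M. Salek. Competitive influence maximization in social networks. In *WINE*, 2007.

[7] A. Braunstein, L. Dall'Asta, G. Semerjian, and L. Zdeborová. Network dismantling. *PNAS*, 2016.

[8] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang. Six candidates suffice to win a voter majority. arXiv:2411.03390, 2024.

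[9] W. Chen and H. Zhang. Complete submodularity characterization in the comparative independent cascade model. arXiv:1702.05218, 2017.

[10] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. In *EC*, 2019.

[11] K. Garimella, A. Gionis, N. Parotsidis, and N. Tatti. Balancing information exposure in social networks. In *NeurIPS*, 2017.

[12] R. van der Hofstad and J. Komjáthy. Fixed speed competition on the configuration model with infinite variance degrees: equal speeds. arXiv:1503.09046, 2015.

[13] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

[14] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[15] H. Kesten. On the speed of convergence in first-passage percolation. *Annals of Applied Probability*, 1993.

[16] W. Lu, W. Chen, and L. V. S. Lakshmanan. From competition to complementarity: comparative influence diffusion and maximization. *PVLDB*, 9(2), 2015.

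[17] A. Matakos, C. Aslay, E. Galbrun, and A. Gionis. Maximizing the diversity of exposure in a social network. *IEEE TKDE*, 2020.

[18] R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

[19] S. Tu, C. Aslay, and A. Gionis. Co-exposure maximization in online social networks. In *NeurIPS*, 2020.

[20] Territories of competing cascades above the epidemic threshold. arXiv:2612.18328, 2026.

[21] Competing for communities: strategic seeding of rival contagions on block-structured random networks. arXiv:2612.49570, 2026.
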